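\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\DL}{\ensuremath{\mathcal{SROIQ}b_s}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Flat}{\mathrm{Flat}}
\newcommand{\Self}{\mathit{Self}}
\newcommand{\ste}{\mathsf{e}}
\newcommand{\sts}{\mathsf{s}}
\newcommand{\test}[1]{\langle #1\rangle}

\begin{document}
\title{How to Switch Off Transitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Short Proof of the Polynomial Translation for Sentential Standpoint-\DL}
\institute{}
\maketitle

\begin{abstract}
Standpoint logic lets one knowledge base record several conflicting views of a domain. G\'omez \'Alvarez, Rudolph and Strass showed that the \emph{sentential} standpoint extension of the description logic \DL, where modalities and Boolean connectives apply to whole axioms, has a satisfiability-preserving polytime translation into plain \DL. The delicate part concerns role inclusions, and above all transitivity axioms, that hold only under some condition.

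We give a short, self-contained proof of this result, using a new translation of quadratic size. A non-simple role is written as a composition $q\circ t$ in which $t$ is a preorder. Transitivity then becomes the non-recursive inclusion $q\sqsubseteq t$, which is easy to switch on and off, and the residual of a relation by itself shows that no models are lost. The proof needs no negation normal form, no polarity argument and no transitive closure. Its first step also yields the small model property and the polytime translation for sentential first-order standpoint logic.
\end{abstract}

\section{Introduction}

Ontologies written for different purposes often disagree, and forcing them into one consistent theory discards information. \emph{Standpoint logic}~\cite{GR21} retains the disagreement by attributing statements to standpoints: $\Box_\sts\phi$ says that $\phi$ holds in every interpretation that the standpoint $\sts$ admits. The statements in dispute may well concern roles.

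\begin{example}
A violinist's arm is part of the violinist, who is part of an orchestra. A mereological standpoint $\mathsf{M}$ concludes that the arm is part of the orchestra, whereas an organisational standpoint $\mathsf{O}$ rejects this form of reasoning:
\[
\Box_{\mathsf M}[\mathtt{partOf}\circ\mathtt{partOf}\sqsubseteq\mathtt{partOf}]\ \wedge\
\Box_{\mathsf O}\neg[\mathtt{partOf}\circ\mathtt{partOf}\sqsubseteq\mathtt{partOf}].
\]
Whether $\mathtt{partOf}$ must be transitive in an interpretation now depends on which standpoints admit that interpretation.
\end{example}

G\'omez \'Alvarez, Rudolph and Strass~\cite{GRS22} established that such sentences can be compiled into \DL, a description logic (DL) closely related to OWL~2~DL. We reprove their theorem, with a different translation, for the same input and output languages. In particular, modalities may be nested, and role inclusion axioms (RIAs) may occur under any connectives and modalities. We write $\|\phi\|$ for the number of symbols in $\phi$, counting a name as one symbol.

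\begin{theorem}\label{thm:main}
To every sentential Standpoint-\DL\ sentence $\phi$ one can assign a set $\mathrm{Tr}(\phi)$ of axioms that
\textup{(i)}~is a valid \DL\ knowledge base,
\textup{(ii)}~has a model with domain $\Delta$ iff $\phi$ does, for every set $\Delta$,
\textup{(iii)}~has size $O(\|\phi\|^2)$, and
\textup{(iv)}~is computable from $\phi$ in polynomial time.
\end{theorem}

The obstacle is that a knowledge base cannot assert a RIA conditionally. Most RIAs can be given a \emph{guard}, an extra role in the chain that is made reflexive when the RIA should apply and may be empty otherwise. For transitivity this gives $g\circ r\circ r\sqsubseteq r$, which is not a legal axiom. The solution in~\cite{GRS22} accompanies each non-simple role by a lower approximation, selects one of the two according to the polarity of each occurrence, and recovers models by transitive closure.

We replace this machinery by one observation: \emph{a relation $R$ is transitive iff $R=Q\circ T$ for some preorder $T$ and some $Q\subseteq T$.} Without the requirement $Q\subseteq T$, every relation has such a factorisation. So we substitute $q\circ t$ for $r$ throughout, declare $t$ a preorder unconditionally, and guard only $q\sqsubseteq t$. Since the substitution is exact, it preserves the meaning of every concept, wherever the concept occurs.

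Section~\ref{sec:modal} removes the modalities in a single step. Section~\ref{sec:dl} introduces the factorisation and completes the proof; neither section relies on an outside result. We then work through an example (Section~\ref{sec:example}) and discuss the origins of the ingredients (Section~\ref{sec:related}).

\section{Sentential Standpoint Logic}\label{sec:modal}

We treat two base logics together, first-order logic (FO) and \DL. The latter is recalled in Section~\ref{sec:dlsyntax}; for now, it only matters that the truth of an axiom is invariant under renaming. By \emph{predicates} we mean FO predicate symbols, or else concept names and role names other than the universal role. Individual names count as constants.

\subsection{Syntax and Semantics}

\begin{definition}
\emph{Standpoint expressions} and \emph{formulas} are given by
\[
\ste ::= * \mid \sts \mid \ste\cup\ste \mid \ste\cap\ste \mid \ste\setminus\ste,
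\qquad
\phi ::= \alpha \mid \neg\phi \mid \phi\wedge\phi \mid \Box_\ste\phi \mid \forall x\,\phi ,
\]
where $\sts$ is a standpoint symbol. Over FO, $\alpha$ is an atom. Over \DL, $\alpha$ is an axiom and $\forall x$ is not available. A formula is \emph{sentential} if none of its subformulas $\Box_\ste\psi$ has a free variable, which is automatic over \DL.
\end{definition}

The symbols $\vee$, $\to$, $\leftrightarrow$ and $\Diamond_\ste$ are the usual abbreviations. Free variables of the input formula are read universally, so we assume that there are none.

\begin{definition}
A \emph{standpoint structure} $\M=(\Delta,\Pi,\sigma,\gamma)$ has a non-empty domain $\Delta$ and a non-empty set $\Pi$ of \emph{precisifications}. It assigns a set $\sigma(\sts)\subseteq\Pi$ to each standpoint symbol and a plain interpretation $\gamma(\pi)$ over $\Delta$ to each $\pi\in\Pi$, where all $\gamma(\pi)$ agree on the constants. We extend $\sigma$ to expressions by $\sigma(*)=\Pi$ and the set operations.

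At $\pi$, the formula $\alpha$ is evaluated in $\gamma(\pi)$, connectives and quantifiers are classical, and $\Box_\ste\psi$ holds iff $\psi$ holds at all $\pi'\in\sigma(\ste)$. The structure is a \emph{model} of $\phi$ if $\phi$ holds at every $\pi\in\Pi$.
\end{definition}

Thus a closed formula $\Box_\ste\psi$ is simply true or false in $\M$, regardless of $\pi$.

\subsection{Eliminating the Modalities}

Let $\phi$ be sentential. List the subformulas of $\Box_*\phi$ that begin with a box as $\mu_j=\Box_{\ste_j}\psi_j$ for $1\le j\le n$, inner ones before outer ones. Then $\mu_n=\Box_*\phi$, and $\M$ is a model of $\phi$ iff $\mu_n$ is true in $\M$.

For $1\le i\le n$, take a fresh copy $P^i$ of each predicate $P$ and fresh propositional letters $p_i$ and $\sts^i$, for each standpoint symbol $\sts$. Over \DL, a letter is an axiom $\top\sqsubseteq A$ with its own fresh concept name $A$. Define:
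\begin{itemize}
\item $\ste^i$ arises from $\ste$ by replacing each $\sts$ with $\sts^i$ and $*$ with a tautology, and reading $\cup,\cap,\setminus$ as ``or'', ``and'', ``and not'';
\item $\psi_j^i$ arises from $\psi_j$ by replacing each outermost box subformula $\mu_k$ with $p_k$, and each remaining original predicate $P$ with $P^i$.
\end{itemize}
The modality-free version of $\phi$ is
\[
\Flat(\phi)\ =\ p_n\ \wedge\ \bigwedge_{j=1}^n\Big(p_j\leftrightarrow\bigwedge_{i=1}^n(\ste_j^i\to\psi_j^i)\Big).
\]
Each symbol of $\phi$ has just one innermost box of $\Box_*\phi$ around it. Hence, for fixed $i$, the formulas $\ste_j^i$ and $\psi_j^i$ have total size $O(\|\phi\|)$, and $\Flat(\phi)$ has size $O(\|\phi\|^2)$.

\begin{lemma}\label{lem:flat}
A sentential formula $\phi$ has a model with domain $\Delta$ iff $\Flat(\phi)$ has one.
\end{lemma}

\begin{proof}
Consider a structure $\M$, a list $\pi_1,\dots,\pi_n$ of its precisifications (repetitions allowed), and a plain interpretation $\I$ with the same domain and constants, such that
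\begin{enumerate}
\item[(a)] $(P^i)^\I=P^{\gamma(\pi_i)}$, and $\I\models\sts^i$ iff $\pi_i\in\sigma(\sts)$, for all $P$, $\sts$ and $i$;
\item[(b)] if $\mu_j$ is false in $\M$, then $\psi_j$ fails at some listed $\pi_i\in\sigma(\ste_j)$.
\end{enumerate}
Call $p_j$ \emph{correct} if its truth value in $\I$ is that of $\mu_j$ in $\M$. Suppose that $p_1,\dots,p_{j-1}$ are correct. By~(a) and replacement of equivalents, $\bigwedge_i(\ste_j^i\to\psi_j^i)$ then says that $\psi_j$ holds at all listed members of $\sigma(\ste_j)$. By~(b), this is so iff $\mu_j$ is true. Thus the $j$th equivalence holds in $\I$ iff $p_j$ is correct. By induction on $j$, all the equivalences hold iff all $p_j$ are correct.

Given a model $\M$ of $\phi$, let $\pi_j$ be a counterexample to $\mu_j$ if $\mu_j$ is false, and arbitrary otherwise. Define $\I$ by~(a) and make all $p_j$ correct. Then $\I\models\Flat(\phi)$.

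Given a model $\I$ of $\Flat(\phi)$, let $\Pi$ consist of $n$ distinct elements $\pi_1,\dots,\pi_n$ and define $\M$ by~(a). Then (b) holds because every precisification is listed. So $p_n$ is both true and correct, and $\M$ is a model of $\phi$.\qed
\end{proof}

The model just built has $n$ precisifications, and $n$ is at most the number of subformulas of $\phi$. This recovers the results of~\cite{GRS22} on small models and on the translation of the sentential first-order fragment.

\begin{corollary}
Every sentential first-order standpoint formula $\phi$ can be translated in polynomial time into an equisatisfiable FO sentence. If $\phi$ is satisfiable, it has a model with at most as many precisifications as $\phi$ has subformulas.
\end{corollary}

\section{Sentential Standpoint-\texorpdfstring{\DL}{SROIQbs}}\label{sec:dl}

Over \DL, the formula $\Flat(\phi)$ is a Boolean combination of axioms. It remains to turn such a combination into a knowledge base, that is, a finite set of axioms.

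\subsection{\texorpdfstring{\DL}{SROIQbs}: Syntax and Semantics}\label{sec:dlsyntax}

We use the presentation in~\cite{GRS22} of the logic from~\cite{HKS06,RKH08}. Role names are either \emph{simple} or \emph{non-simple}, and the latter include the universal role $u$. \emph{Simple roles} are built from simple names and their inverses by $\cup$, $\cap$ and $\setminus$. A \emph{role} is a simple role or a non-simple name. The non-simple names carry a strict order $\prec$, and all simple roles lie below them. Concepts are given by
\[
\begin{aligned}
C,D ::={}& A\mid\{a\}\mid\top\mid\bot\mid\neg C\mid C\sqcap D\mid C\sqcup D\mid\exists r.C\mid\forall r.C\\
&\mid\exists s.\Self\mid{\leqslant}k\,s.C\mid{\geqslant}k\,s.C,
\end{aligned}
\]
where $r$ is a role and $s$ a simple role. The axioms are general concept inclusions (GCIs) $C\sqsubseteq D$, assertions $C(a)$, $r(a,b)$, $a\doteq b$, $a\not\doteq b$, and RIAs of the four shapes
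\[
\text{(R1) } w\sqsubseteq r,\qquad
\text{(R2) } w\circ r\sqsubseteq r,\qquad
\text{(R3) } r\circ w\sqsubseteq r,\qquad
\text{(R4) } r\circ r\sqsubseteq r.
\]
Here the \emph{head} $r$ is a non-simple name and $w=r_1\circ\dots\circ r_m$ is a chain of roles $r_i\prec r$. A knowledge base is \emph{valid} if it obeys these rules for some choice of $\prec$.

The semantics is standard, without unique names. In particular, $u^\I=\Delta\times\Delta$, the concept $\exists s.\Self$ contains the elements with an $s$-loop, and $\circ$ is composition from left to right. We abbreviate $\exists r_1.\cdots\exists r_m.C$ by $\exists(r_1\circ\dots\circ r_m).C$, and likewise for $\forall$.

We may assume that all axioms are GCIs or RIAs with a head other than $u$. Indeed, the four kinds of assertions are equivalent to $\{a\}\sqsubseteq C$, $\{a\}\sqsubseteq\exists r.\{b\}$, $\{a\}\sqsubseteq\{b\}$ and $\{a\}\sqsubseteq\neg\{b\}$, and a RIA with head $u$ is equivalent to $\top\sqsubseteq\top$. As $u$ is then never a head, we can make it the least non-simple name.

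\subsection{Factorising Roles}

A \emph{factorisation} of a relation $R$ on $\Delta$ is a pair $(Q,T)$ of relations such that $R=Q\circ T$ and $T$ is a preorder on $\Delta$, i.e., reflexive and transitive.

\begin{lemma}\label{lem:factor}
For every factorisation $(Q,T)$ of $R$ and every relation $W$,
\[
\begin{array}{lr@{\ \Longrightarrow\ }l@{\qquad}lr@{\ \Longrightarrow\ }l}
(1)& W\subseteq Q & W\subseteq R, & (3)& W\subseteq T & R\circ W\subseteq R,\\[2pt]
(2)& W\circ Q\subseteq Q & W\circ R\subseteq R, & (4)& Q\subseteq T & R\circ R\subseteq R.
\end{array}
\]
Moreover, every $R$ has a factorisation for which the four converses hold for all $W$.
\end{lemma}

\begin{proof}
For (1), $Q\subseteq Q\circ T$ since $T$ is reflexive. For (2), compose with $T$ on the right. For (3), $Q\circ T\circ W\subseteq Q\circ T\circ T\subseteq Q\circ T$. For (4), $R\subseteq T\circ T\subseteq T$, so (3) applies with $W=R$.

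For the last claim, let $Q=R$ and let $T$ be the \emph{residual} of $R$ by itself,
\[
T=\{(y,z)\mid \text{every $R$-predecessor of $y$ is an $R$-predecessor of $z$}\}.
\]
This is a preorder, and by its definition $R\circ W\subseteq R$ iff $W\subseteq T$. Taking $W=T$ and using reflexivity gives $R\circ T=R$. The same equivalence is the converse of (3) and, for $W=R$, of (4). The converses of (1) and (2) hold because $Q=R$.\qed
\end{proof}

\subsection{Translation into Plain \texorpdfstring{\DL}{SROIQbs}}

Let $\beta$ be a Boolean combination of axioms. From now on, $r$ ranges over its non-simple names other than $u$, and $\rho$ over its RIAs. We use fresh non-simple names $q_r,t_r$, fresh simple names $g,g_\rho$, and fresh individual names $a_\rho$.

For a concept or chain $X$, let $X^\dagger$ be the result of substituting $q_r\circ t_r$ for every $r$. In a concept, $r$ occurs only in restrictions $\exists r.C$ and $\forall r.C$, so the result is again a concept. Following Lemma~\ref{lem:factor}, we associate an inclusion $v_\rho\sqsubseteq h_\rho$ with each $\rho$:
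\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
\toprule
$\rho$ & $w\sqsubseteq r$ & $w\circ r\sqsubseteq r$ & $r\circ w\sqsubseteq r$ & $r\circ r\sqsubseteq r$\\
$v_\rho\sqsubseteq h_\rho$ & $w^\dagger\sqsubseteq q_r$ & $w^\dagger\circ q_r\sqsubseteq q_r$ & $w^\dagger\sqsubseteq t_r$ & $q_r\sqsubseteq t_r$\\
\bottomrule
\end{tabular}
\end{center}
Next, we turn $\beta$ into a concept $\test{\beta}$, in which each RIA $\rho$ is tested only on the paths that end in $a_\rho$:
\begin{align*}
\test{C\sqsubseteq D}&=\forall u.(\neg C\sqcup D), &
\test{\neg\beta_1}&=\neg\test{\beta_1},\\
\test{\rho}&=\test{\exists v.\{a_\rho\}\sqsubseteq\exists r.\{a_\rho\}}\ \text{ for }\rho=(v\sqsubseteq r), &
\test{\beta_1\wedge\beta_2}&=\test{\beta_1}\sqcap\test{\beta_2}.
\end{align*}
In any interpretation $\I$, each of these concepts denotes $\Delta$ or $\emptyset$. A GCI holds iff its concept denotes $\Delta$, and $\I\models\rho$ implies $\test{\rho}^\I=\Delta$. Call $\I$ \emph{faithful} if, conversely, $\test{\rho}^\I=\Delta$ implies $\I\models\rho$ for every $\rho$. Since the connectives are translated literally,
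\begin{equation}\label{eq:faithful}
\I\models\beta\quad\text{iff}\quad\test{\beta}^\I=\Delta\qquad\text{for every faithful }\I.\tag{$\ast$}
\end{equation}
The knowledge base $\K(\beta)$ consists of the following axioms, for all $r$ and $\rho$:
\begin{gather}
\top\sqsubseteq\test{\beta}^\dagger,\tag{K1}\\
\top\sqsubseteq\exists g.\Self,\qquad g\sqsubseteq t_r,\qquad t_r\circ t_r\sqsubseteq t_r,\tag{K2}\\
\test{\rho}^\dagger\sqsubseteq\exists g_\rho.\Self,\qquad g_\rho\circ v_\rho\sqsubseteq h_\rho.\tag{K3}
\end{gather}

\begin{lemma}\label{lem:kb}
$\K(\beta)$ is a valid knowledge base of size $O(\|\beta\|)$. It has a model with domain $\Delta$ iff $\beta$ has one.
\end{lemma}

\begin{proof}
In the order $\prec$, replace each $r$ by the block $q_r\prec t_r$, keeping $u$ least. Then $t_r\circ t_r\sqsubseteq t_r$ has shape (R4), the RIAs $g_\rho\circ w^\dagger\circ q_r\sqsubseteq q_r$ have shape (R2), and all other RIAs have shape (R1). The new $\Self$ concepts use simple roles. So $\K(\beta)$ is valid. Its size is linear because each part of $\beta$ is copied a bounded number of times.

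In both directions below, $(q_r^\I,t_r^\I)$ will be a factorisation of $r^\I$ for every $r$. Then $(X^\dagger)^\I=X^\I$ for every concept or chain $X$, so the daggers can be ignored.

Let $\I\models\K(\beta)$. By (K2), each $t_r^\I$ is a preorder. As $r$ does not occur in $\K(\beta)$, we may set $r^\I=q_r^\I\circ t_r^\I$. Suppose $\test{\rho}^\I=\Delta$. By (K3), $g_\rho^\I$ is reflexive and $v_\rho^\I\subseteq g_\rho^\I\circ v_\rho^\I\subseteq h_\rho^\I$, whence $\I\models\rho$ by Lemma~\ref{lem:factor}. So $\I$ is faithful, and $\I\models\beta$ by (K1) and~\eqref{eq:faithful}.

Conversely, let $\I\models\beta$. Factorise each $r^\I$ as in the last claim of Lemma~\ref{lem:factor} and let $g^\I$ be the identity. This satisfies (K2). Now consider any $\rho=(v\sqsubseteq r)$.
\begin{itemize}
\item If $\rho$ holds, then $v_\rho^\I\subseteq h_\rho^\I$ by the choice of factorisation. Let $g_\rho^\I$ be the identity and let $a_\rho^\I$ be arbitrary.
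\item If $\rho$ fails, pick $(x,y)\in v^\I\setminus r^\I$, and let $a_\rho^\I=y$ and $g_\rho^\I=\emptyset$. Then $x$ violates $\exists v.\{a_\rho\}\sqsubseteq\exists r.\{a_\rho\}$, so $\test{\rho}^\I=\emptyset$.
\end{itemize}
In either case (K3) holds. The resulting $\I$ is faithful, so (K1) follows from~\eqref{eq:faithful}.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
In $\Flat(\phi)$, let each copy of a role name be simple or non-simple like its original, and order the $i$th copies like the originals, with $u$ below them all. Then $\Flat(\phi)$ is a Boolean combination of \DL\ axioms, of size $O(\|\phi\|^2)$. Put
\[
\mathrm{Tr}(\phi)=\K(\Flat(\phi)).
\]
Claims (i)--(iii) follow from Lemmas~\ref{lem:flat} and~\ref{lem:kb}. Both maps only copy, rename and substitute into their input, which takes polynomial time and gives (iv).\qed
\end{proof}

\section{Example with a Number Restriction}\label{sec:example}

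To see the factorisation at work, take a simple role $s$ and the sentence
\[
\beta\ =\ [r\circ r\sqsubseteq r]\ \wedge\ (\exists s.\exists r.\exists r.A)(a)\ \wedge\ ({\leqslant}0\,s.\exists r.A)(a),
\]
which is unsatisfiable. Write $q,t$ for $q_r,t_r$. In $\K(\beta)$, the two concepts become
\[
\exists s.\exists q.\exists t.\exists q.\exists t.A\qquad\text{and}\qquad{\leqslant}0\,s.\exists q.\exists t.A.
\]
Axiom (K1) makes the test of the first conjunct succeed, so (K3) enforces $q\sqsubseteq t$. Every $q\circ t\circ q\circ t$-path can therefore be shortened to a $q\circ t$-path, and the two concepts clash.

The example also shows why it helps to be rid of polarities. The translation printed in the arXiv version of~\cite{GRS22} puts concepts into negation normal form and replaces every $\exists r$ by $\exists\underline r$, where $\underline r$ is the lower approximation of $r$. However, the filler of an at-most restriction is a negative position. Interpret $a$ as $0$ in the domain $\{0,1,2,3\}$ and, for every precisification, let
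\[
s=\{(0,1)\},\qquad \underline r=\{(1,2),(2,3)\},\qquad r=\underline r\cup\{(1,3)\},\qquad A=\{3\}.
\]
With the guards as the identity and the markers for $*$ as the whole domain, this is a model of that translation of $\beta$. The printed replacement rule thus needs an amendment for at-most restrictions. Our translation treats all positions alike, so the issue does not arise.

\section{Related Work}\label{sec:related}

The closest work is~\cite{GRS22}, to which the result and several ingredients are due: witnessing precisifications, one copy of the vocabulary for each of them, the use of $u$ to express Boolean combinations, a nominal marking a violated RIA, and guard roles. That paper proceeds through a pruning argument, a normal form without nested modalities, and translations for positive and negative occurrences of each kind of axiom. Lemma~\ref{lem:flat} combines the witness selection and the copying with the familiar naming of subformulas~\cite{PG86}. The main change is Lemma~\ref{lem:factor}, which takes the place of the lower approximations and lets every RIA be guarded in the same way.

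Later work has varied the language. The tool of Emmrich et al.~\cite{EGS23} adapts the translation to $\mathcal{SROIQ}$, but keeps RIAs outside Boolean combinations and explicit modalities. Standpoint $\mathcal{EL}+$~\cite{GRS23} admits modalised and negated role chain axioms, though not arbitrary Boolean combinations. G\'omez \'Alvarez and Rudolph~\cite{GR25} obtain complexity bounds for the more general \emph{monodic} standpoint extensions of expressive DLs. Their route leads through two-variable logic with counting and requires a considerably more involved model construction.

That the residual of a relation by itself is a preorder is classical; it is the relational reading of Pratt's axiom of pure induction~\cite{Pratt90}. The role $t_r$ is also reminiscent of the loops at the final state in the role automata for $\mathcal{SROIQ}$~\cite{HKS06}. Procedures that remove complex RIAs altogether~\cite{Kaz08,Sim12} can incur an exponential blow-up, which we avoid by only rewriting them. Using $\Self$ loops as tests inside role chains goes back to work on DL rules~\cite{GSH08,KRH08}. We are not aware of an earlier use of the factorisation to make RIAs conditional.

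\section{Conclusions and Future Work}

The polynomial translation of sentential Standpoint-\DL\ follows from two elementary facts: one precisification per box suffices, and every relation factors through its own residual. Both steps keep the domain fixed, so the translation preserves finite satisfiability as well.

Our argument uses the sentential restriction when it represents each box by a single truth value, and we make no claim about modalities inside concepts. It would be interesting to see whether the factorisation also simplifies the handling of RIAs in that setting. Its effect on the running time of OWL reasoners remains to be measured.

\end{document}
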